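# Sharp Bayes Regret Exponents for Model-Based Reinforcement Learning with a Random Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Eluder-dimension analyses of model-based reinforcement learning state a $\widetilde O(\sqrt T)$ Bayes regret bound that scales with the *expected* Lipschitz constant $L^*$ of the value function. We show that no algorithm achieves this rate under sub-Gaussian noise alone, and we find the rate that replaces it. We consider finite-horizon problems with bounded returns, additive sub-Gaussian noise, and bounded model classes whose eluder dimension and metric entropy are polylogarithmic in the precision. Suppose that $L^*$ has a finite $q$-th moment, $q\in[1,2]$, and that shifting the noise by $v$ moves it by $O(\|v\|^\alpha)$ in squared Hellinger distance, $\alpha\in[0,2]$. The optimal worst-case exponent of $T$ is then

$$\max\Big\{\frac12,\ \frac{2-\alpha}{2+q}\Big\}.$$

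Posterior sampling attains it, and fixed priors on three-dimensional systems force every algorithm to come arbitrarily close to it. Thus a finite $\mathbb E[L^*]$ guarantees $\widetilde O(\sqrt T)$ regret exactly when $\alpha\ge1/2$, and only the exponent $2/3$ in general. Optimism over least-squares confidence sets has worst-case exponent $\max\{1/2,1-\alpha/2\}$.

## 1 Introduction

Regret bounds for model-based reinforcement learning (MBRL) in continuous state spaces convert errors in the predicted state into errors in value. The usual conversion factor is a Lipschitz constant of the value function. This constant depends on the unknown dynamics, so in a Bayesian problem it is a random variable $L^*$.

Osband and Van Roy [3] state that posterior sampling for reinforcement learning (PSRL) has Bayes regret

$$\widetilde O\big(\mathbb E[L^*]\,\sigma\sqrt{d_Kd_ET}\big),\tag{1}$$

where $\sigma$ is the noise level, $d_K$ is the Kolmogorov dimension and $d_E$ is the eluder dimension. Zhang [1, Theorem 2] states the same bound for Dual Conservative Policy Update (DCPU) and calls it near-optimal. The appeal of (1) is that a very sensitive model is charged only in proportion to its prior probability.

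In this work, we determine when a guarantee of this form is possible. We construct a single prior that meets the assumptions behind (1), on which every algorithm has regret $\Omega(T^{2/3-\gamma})$, with $\gamma>0$ as small as we wish. So neither Theorem 2 of [1] nor Theorem 1 of [3] holds as stated, and changing the algorithm cannot repair them. The obstacle is a rare, sensitive model that is expensive to rule out when the true model is an ordinary one.

We then show that a little smoothness of the noise restores (1). The tool is a simulation inequality whose first-order term involves the Lipschitz constant of the *true* model only. Our upper and lower exponents match for every moment $q\in[1,2]$ and every noise regularity $\alpha\in[0,2]$. For classes of polylogarithmic complexity and $\mathbb E[L^*]<\infty$, the worst-case exponents are as follows.

| Noise regularity | Best algorithm, and PSRL | Least-squares optimism |
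|---|---|---|
| $0\le\alpha<1/2$ | $(2-\alpha)/3$ | $1-\alpha/2$ |
| $1/2\le\alpha<1$ | $1/2$ | $1-\alpha/2$ |
| $1\le\alpha\le2$ | $1/2$ | $1/2$ |

For unrestricted sub-Gaussian noise, Theorem 4 also matches the dependence on the eluder dimension, entropy, horizon and noise level. It does so up to a logarithmic factor and an additive term, when $T$ is large and the entropy is at least logarithmic.

## 2 Problem Formulation

### 2.1 Model-Based Reinforcement Learning

An agent plays $T$ episodes of length $H$, and we write $K=HT$. It knows the state space $\mathcal S$, which is a subset of a Euclidean space, the action set $\mathcal A$, the reward $r$ and the initial distribution $\rho$. The state evolves by

$$s_{h+1}=f^*(s_h,a_h)+\xi_h .$$

The noise vectors are i.i.d. with a known law $\nu$, and $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. The model $f^*$ is drawn from a known prior $\phi$ on a class $\mathcal F$ whose members satisfy $\|f(s,a)\|\le C$.

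Let $V^f_{\pi,h}$ be the value of policy $\pi$ from step $h$ in model $f$. Let $V^f_h$ be the optimal value, and let $\pi_f$ be a deterministic policy that is optimal at every step and state. All values lie in $[0,1]$, and $V_{H+1}=0$. We assume measurability and the existence of maximizers throughout.

**Assumption 1.** *For each $f\in\mathcal F$, the constant $L(f)=\max_h\mathrm{Lip}(V_h^f)$ is finite.*

No uniform bound is assumed. We write $L^*=L(f^*)$. We also set $\bar L(f)=\sup_{\pi,h}\mathrm{Lip}(V^f_{\pi,h})\ge L(f)$. Our upper bounds use only $L$, while our hard instances have bounded moments of $\bar L$. The results therefore hold whether the Lipschitz condition is placed on the optimal policy or on all policies.

**Definition 1.** *Let $\nu_v$ be the law of $\xi+v$, and let $\mathrm{Hel}^2(v)=\int(\sqrt{d\nu}-\sqrt{d\nu_v})^2\le2$. The noise is $\alpha$-regular with constant $\kappa$ if $\mathrm{Hel}^2(v)\le\kappa\|v\|^\alpha$ for all $v\neq0$.*

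Every law is $0$-regular, and $\alpha$-regularity implies $\alpha'$-regularity for $\alpha'\le\alpha$. Uniform noise on a cube is $1$-regular, and a nondegenerate Gaussian is $2$-regular. A Gaussian with singular covariance is only $0$-regular.

### 2.2 Cumulative Regret and Model Complexity

If policy $\pi_t$ is executed in episode $t$, then

$$\mathrm{Regret}(T)=\sum_{t=1}^T\int\big(V_1^{f^*}-V^{f^*}_{\pi_t,1}\big)\,d\rho .$$

Its expectation with $f^*\sim\phi$ is $\mathrm{BayesRegret}(T)$. In our lower bounds the algorithm may know both $\phi$ and $T$.

**Definition 2** (Eluder dimension [3, 4]). *An input $x\in\mathcal S\times\mathcal A$ is $u$-independent of $x_1,\dots,x_j$ if some pair $f,f'\in\mathcal F$, called a witness, satisfies*

$$\sum_{i\le j}\|f(x_i)-f'(x_i)\|^2\le u^2<\|f(x)-f'(x)\|^2 .$$

*The eluder dimension $\dim_E(\mathcal F,\varepsilon)$ is the largest length of a sequence in which, for some $u\ge\varepsilon$, each input is $u$-independent of the earlier ones.*

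Let $N(\mathcal F,\varepsilon)$ be the size of a smallest subset of $\mathcal F$ that is an $\varepsilon$-cover in the supremum norm. Below, $d$ and $n$ are any numbers with

$$d\ge\max\{1,\dim_E(\mathcal F,\sigma/K)\},\qquad n\ge\log\big(2K^3N(\mathcal F,\sigma/K)\big).$$

We call $\mathcal F$ *small* if $\dim_E(\mathcal F,\varepsilon)$ and $\log N(\mathcal F,\varepsilon)$ are bounded by powers of $\log(1/\varepsilon)$ as $\varepsilon\to0$.

## 3 Analysis of Existing Regret Arguments

### 3.1 Optimistic Reinforcement Learning

Let $x_{t,h}$ be the input at step $h$ of episode $t$, and let $\|g\|_t^2=\sum_{t'<t}\sum_h\|g(x_{t',h})\|^2$. Let $\hat f_t$ be the least-squares fit to the earlier episodes within a smallest $(\sigma/K)$-cover. We use the confidence sets

$$\mathcal F_t=\{f\in\mathcal F:\|f-\hat f_t\|_t\le6\sigma\sqrt n\}.\tag{2}$$

Optimism in the face of uncertainty (OFU) selects $f_t\in\arg\max_{f\in\mathcal F_t}\int V_1^f\,d\rho$ and executes $\pi_{f_t}$.

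### 3.2 Posterior Sampling Reinforcement Learning

PSRL draws $f_t$ from the posterior and executes $\pi_{f_t}$. Given the history, $f_t$ and $f^*$ have the same law [5]. Write $w_{t,h}=\|f_t(x_{t,h})-f^*(x_{t,h})\|$. The standard simulation lemma gives

$$\mathrm{BayesRegret}(T)\le\sum_{t,h}\mathbb E\big[L(f_t)\,w_{t,h}\big].$$

The proofs in [3] and in [1, Eqs. (30)–(31)] next replace $L(f_t)$ by its expectation. But $f_t$ also selects the policy, so large values of $L(f_t)$ can coincide with large errors. A uniform bound on $L$ avoids this problem. The next section shows that, without one, the correlation reflects a cost that every algorithm must pay.

## 4 Probe-and-Amplify MDPs

In our instances the agent chooses between a safe action and many costly probes. Under a rare model, one probe slightly displaces a state coordinate, and the dynamics later amplify the displacement into a reward. A separate noisy signal keeps the eluder dimension small.

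### 4.1 Construction

The construction has the following ingredients.

- A number $G\ge1$ of probing steps, with $H=G+2$.
- A random variable $\zeta\in[-1,0]$. If $G>1$, we take $\zeta=0$ and finitely many actions.
- Levels $k\ge1$, with disjoint finite sets $I_k$ of probes and shifts $\delta_k\in(0,1/G]$. The action set is $\mathcal A=\{0\}\cup\bigcup_kI_k$, where $0$ is the safe action.
- Amplifiers $g_0,g_1,\dots:[-1,1]\to[0,1]$, with $g_k=g_0$ on the support of $\zeta$.
- Signals $\mu_i(a)\in\mathbb R^m$ for $i,a\in\mathcal A$, equal to zero unless $i$ and $a$ are probes of the same level.

**States.** There are cells $\mathsf{amp}$, $\mathsf{pay}$, $\mathsf{end}$, and $(j,a)$ for $1\le j<G$ and $a\in\mathcal A$. Number them $c=1,2,\dots$ and set

$$\mathcal S=\{0\}\cup\bigcup_c\,[2c-1,2c]\times[-1,1]\times\mathbb R^m .$$

Every episode starts at the origin. The second coordinate is called $z$. To *move to* $(c,z,y)$ means that the next state is $(2c+\zeta',\,z+\zeta,\,y+\sigma\omega)$. Here $\zeta,\zeta'$ are fresh independent copies, and $\omega$ is an independent standard Gaussian vector. Absorbing $\mathbb E\zeta$ into the models makes the noise additive and centered.

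**Models.** There is one model $f_i$ for each $i\in\mathcal A$. For $i\in I_k$, it acts as follows.

1. From cell $(j,a)$, it moves to $\big((j+1,a),\ \min\{1,z+\delta_k\mathbf 1[a=i]\},\ \mu_i(a)\big)$. Taking action $a$ at the origin counts as being in $(0,a)$, and $(G,a)$ means $\mathsf{amp}$.
2. From $\mathsf{amp}$, it moves to $(\mathsf{pay},g_k(z),0)$.
3. From $\mathsf{pay}$ or $\mathsf{end}$, it moves to $(\mathsf{end},0,0)$.

The null model $f_0$ follows the same rules with no shift, no signal and amplifier $g_0$.

**Rewards.** Put

$$\Delta_k=\tfrac18\,\mathbb E\big[g_k(G\delta_k+\zeta)-g_0(\zeta)\big],$$

which is positive in all our instances. At the origin, the safe action pays $1/2$ and a level-$k$ probe pays $1/2-\Delta_k$. The reward is $(1+z)/4$ in $\mathsf{pay}$ and zero elsewhere.

**Prior.** The null model has mass at least $1/2$. Level $k$ has mass $p_k$, spread uniformly over $I_k$.

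### 4.2 The Cost of Ruling Out a Rare Model

The construction has three properties.

**(P1)** Only the first action of an episode matters. Relative to the safe action, a probe $a\in I_k$ has value $+\Delta_k$ in $f_a$ and value $-\Delta_k$ in every other model.

**(P2)** A model with amplifier $g_k$ has $\bar L\le\max\{1,\mathrm{Lip}(g_k)\}$. Inside a cell, the value is a policy-independent function of $z$ with at most this Lipschitz constant. Different cells and the origin are at distance at least $1$ from each other, and values lie in $[0,1]$.

**(P3)** Let $\tilde{\mathbb P}_i$ be the law of the interaction with the null model, modified to emit the signal $\mu_i$. An episode whose first action is not $i$ has the same law there as in $f_i$. Hence the event $U_i$ that probe $i$ is never played has the same probability in both.

Let $N_k$ count the episodes that use a level-$k$ probe, and let $\mathbb P_0,\mathbb E_0$ refer to $f_0$. By (P1) and (P3),

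$$\mathrm{BayesRegret}(T)\ \ge\ \Delta_k\max\Big\{\frac{\mathbb E_0N_k}2,\ \ \frac{p_kT}{|I_k|}\sum_{i\in I_k}\tilde{\mathbb P}_i(U_i)\Big\}.\tag{3}$$

Informally, detecting a shift $\delta$ takes $\delta^{-2}$ probes. The shift moves probability $\delta^\alpha$ beyond the support of the noise, and an amplifier of slope $1/\delta$ turns this into a gain of order $\delta^\alpha$. The moment condition allows such a model to have prior mass $\delta^q$. The regret is then about $\delta^\alpha\min\{\delta^{-2},\delta^qT\}$, which is largest at $\delta=T^{-1/(2+q)}$.

## 5 Analysis

Throughout this section, $q\in[1,2]$, $\alpha\in[0,2]$ and

$$\theta=\frac{2-\alpha}{2+q}.$$

The proofs are in Appendix A.

### 5.1 A Lower Bound for Every Algorithm

**Theorem 1.** *For each $\gamma\in(0,1)$ there is an instance, independent of $T$, with $\mathcal S\subset\mathbb R^3$, countably many actions, $H=3$, $\sigma=1$, $C=7$ and $\alpha$-regular noise, such that*

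$$\mathbb E\big[\bar L(f^*)^q\big]<\infty,\qquad\dim_E(\mathcal F,\varepsilon)=O\big(\log^2\tfrac1\varepsilon\big),\qquad\log N(\mathcal F,\varepsilon)=O\big(\log\tfrac1\varepsilon\big).$$

*On this instance every algorithm satisfies, for all $T\ge1$,*

$$\mathrm{BayesRegret}(T)\ge c\,T^{\max\{1/2,\theta\}-\gamma}.$$

*The constant $c>0$ and the implied constants depend only on $\gamma$.*

**Remark 1.** Take $q=1$, $\alpha=0$ and $\gamma<1/6$. The noise is then Gaussian in one coordinate and zero in the others. Theorem 2 of [1] and Theorem 1 of [3] would both give $\widetilde O(\sqrt T)$ regret here, which is impossible. The discounting in [1] only rescales $\Delta_k$. The future-value Lipschitz constant in [3] is at most $L^*$, because the noise is additive.

### 5.2 Matching Upper Bounds

The following inequality moves the Lipschitz constant of the selected model into a term that is multiplied by a Hellinger distance.

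**Proposition 1.** *Let $f,f^*\in\mathcal F$, $v(x)=f(x)-f^*(x)$ and*

$$e(x)=\min\{1,L^*\|v(x)\|\}+25H^2\min\{1,(L(f)+L^*)\|v(x)\|\}\,\mathrm{Hel}^2(v(x)).$$

*Then, at every initial state,*

$$V_1^{f^*}-V^{f^*}_{\pi_f,1}\le2\big(V_1^{f^*}-V_1^f\big)+4\,\mathbb E\sum_{h=1}^He(x_h),$$

*where the trajectory is generated by $\pi_f$ in $f^*$.*

Define

$$W_1=\sigma+2CHd+24\sigma\sqrt{dnK},\qquad W_2=\sigma^2+4C^2Hd+288\sigma^2dn\log(1+2CK/\sigma).$$

**Theorem 2.** *If the noise is $\alpha$-regular with constant $\kappa$ and $\mathbb E[(L^*)^q]<\infty$, then PSRL satisfies*

$$\mathrm{BayesRegret}(T)\le4\,\mathbb E[L^*]\,W_1+200\kappa H^2\big(K\,\mathbb E[(L^*)^q]\big)^\theta\,W_2^{1-\theta}+408 .$$

For a small class, $W_1=\widetilde O(\sqrt T)$ and $W_2=\widetilde O(1)$. Theorems 1 and 2 therefore give the following.

**Corollary 1.** *Over instances with a small class, $\alpha$-regular noise and $\mathbb E[(L^*)^q]<\infty$, the optimal worst-case exponent of $T$ is $\max\{1/2,\theta\}$, and PSRL attains it up to logarithmic factors. Regret $\widetilde O(\sqrt T)$ can be guaranteed if and only if $q+2\alpha\ge2$.*

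For $q=1$ and $\alpha>1/2$, the second term of Theorem 2 is $o(\sqrt T)$ on a small class. The leading term is then that of (1), including the factor $\mathbb E[L^*]$, with time counted in transitions. Optimism needs smoother noise.

**Theorem 3.** *If the noise is $\alpha$-regular with constant $\kappa$, then OFU with the sets (2) satisfies, for every $f^*\in\mathcal F$,*

$$\mathbb E[\mathrm{Regret}(T)]\le4L^*W_1+100\kappa H^2K^{1-\alpha/2}W_2^{\alpha/2}+408 .$$

*Conversely, let $\alpha<1$ and $\gamma\in(0,1)$. There is an instance with the size, noise, moment and complexity properties of Theorem 1 on which OFU has Bayes regret at least $c\,T^{1-\alpha/2-\gamma}$ for all $T$.*

For $1/2\le\alpha<1$, this is a fixed problem on which PSRL has regret $\widetilde O(\sqrt T)$ and OFU is polynomially worse. It is a rigorous example of the over-exploration by optimism discussed in [1].

When the noise is unrestricted, the other parameters can be matched as well.

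**Theorem 4.** *Let $\ell>0$ and $\chi=\ell^2\sigma^2dnH/T$.*

*(a) If $\mathbb E[(L^*)^q]\le\ell^q$, then PSRL satisfies, with a universal constant $c_1$,*

$$\mathrm{BayesRegret}(T)\le c_1T\big(\chi\log(12Kn)\big)^{q/(2+q)}+2Hd+2 .$$

*(b) Let $\ell\ge2$, $H\ge3$, $d\ge3$ an integer, $n\ge2\log(130dK^4)$ and $\chi\le1$. There is an instance with these parameters and $\mathbb E[\bar L(f^*)^q]\le\ell^q$ on which every algorithm satisfies*

$$\mathrm{BayesRegret}(T)\ge T\chi^{q/(2+q)}/1536 .$$

In this range, a first-moment bound gives the rate $(\ell^2\sigma^2dnH)^{1/3}T^{2/3}$. A second-moment bound gives $\ell\sigma\sqrt{dnHT}$.

### 5.3 Limitations

The lower bounds are worst-case over $\alpha$-regular noise laws, so they do not say that every irregular law is hard. They leave intact the $\widetilde O(\sqrt T)$ guarantee for PSRL on small classes with uniformly bounded $L$. Theorem 1 loses an arbitrarily small power of $T$. The instance in Theorem 4(b) depends on $T$, and its state dimension is exponential in $n$. We have not optimized the factor $H^2$ in Theorems 2 and 3.

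## 6 Additional Related Work

The closest works are [1, 3]. The expected Lipschitz constant also appears in the later version of DCPU [2] and in kernelized MDPs [13]. Their assumptions differ, and we do not claim counterexamples to those statements. Under Gaussian noise, Fan and Ming [11] and Flynn et al. [12] avoid the Lipschitz assumption by using smoothing and the range of the value function. Theorem 2 keeps the factor $\sigma\mathbb E[L^*]$, which can be much smaller than that range. Value-targeted regression [14] uses a different eluder dimension, and our lower bounds do not contradict its guarantees.

Our proofs borrow several ideas. Inequality (3) is an unbalanced exploration trade-off of the kind behind the Pareto regret frontier [9] and the impossibility of adapting to smoothness in continuum-armed bandits [10]. Expanding around the true optimal value and absorbing the remainder with a factor $1+O(1/H)$ comes from tabular analyses [6, 7]. Multiplicative changes of measure in Hellinger distance are used in [8], and Lemma 1 adds a Lipschitz truncation to that argument. Hellinger exponents of singular location families are classical [15]. Lemmas 2 and 3 are versions of results in [3, 4]. Osband and Van Roy [16] give other reasons to prefer sampling to optimism.

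## 7 Conclusion & Discussions

For small model classes, the worst-case Bayes regret exponent depends jointly on the tail of the Lipschitz constant and the regularity of the noise. For $q\in[1,2]$, the $\sqrt T$ rate is guaranteed exactly when $q+2\alpha\ge2$. PSRL attains the optimal exponent on both sides of this boundary without tuning. The exponents for $q<1$ and the sharp dependence on $d$, $n$ and $H$ for $\alpha>0$ are not settled here.

## References

[1] S. Zhang. Dual conservative policy update for efficient model-based reinforcement learning. Preprint.

[2] S. Zhang. Conservative dual policy optimization for efficient model-based reinforcement learning. *NeurIPS*, 2022.

[3] I. Osband and B. Van Roy. Model-based reinforcement learning and the eluder dimension. *NeurIPS*, 2014.

[4] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

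[5] I. Osband, D. Russo, and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. *NeurIPS*, 2013.

[6] M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

[7] A. Zanette and E. Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. *ICML*, 2019.

[8] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[9] T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

[10] A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.

[11] Y. Fan and Y. Ming. Model-based reinforcement learning for continuous control with posterior sampling. *ICML*, 2021.

[12] H. Flynn, J. Watson, I. Posner, and J. Peters. Posterior sampling reinforcement learning with Gaussian processes for continuous control: Sublinear regret bounds for unbounded state spaces. arXiv:2603.08287, 2026.

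[13] S. R. Chowdhury and A. Gopalan. Online learning in kernelized Markov decision processes. *AISTATS*, 2019.

[14] A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, and L. Yang. Model-based reinforcement learning with value-targeted regression. *ICML*, 2020.

[15] I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[16] I. Osband and B. Van Roy. Why is posterior sampling better than optimism for reinforcement learning? *ICML*, 2017.

## A Proofs

A subsequence of a $u$-independent sequence is $u$-independent. We can therefore bound an eluder dimension by partitioning the inputs and adding the bounds for the parts. Inputs on which all models agree contribute nothing.

### A.1 Proof of Theorem 1

*Proof.* Use Section 4 with $G=m=\sigma=1$, $\delta_k=2^{-k}$ and $|I_k|=4^k$. For distinct $i,a\in I_k$, set

$$\mu_i(a)=\frac{2\delta_k}{\sqrt3}\,b_{i,a},\qquad\mu_i(i)=\frac{\delta_k}{\sqrt3},$$

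where the bits $b_{i,a}\in\{0,1\}$ are chosen in Step 2. There are three cells, so $\|f\|\le7$. The noise is $1$-sub-Gaussian by Hoeffding's lemma.

**Step 1: noise, amplifiers and prior.** We define two instances. Squared Hellinger distance is subadditive over independent coordinates, and the Gaussian coordinate is $2$-regular. It is therefore enough to check the regularity of $\zeta$.

*Instance A, for $\alpha<1$.* If $\alpha=0$, let $\zeta=0$. Otherwise let $\mathbb P(\zeta\ge-u)=u^\alpha$ for $u\in[0,1]$. In the second case the density is nondecreasing on $(-\infty,0)$ and zero afterwards. Its $L^1$ distance from its shift by $v$ is thus $2\min\{1,|v|\}^\alpha$. This bounds the squared Hellinger distance, so the noise is $\alpha$-regular. Set

$$g_0=0,\qquad g_k(z)=\delta_k^\gamma\min\{1,2z_+/\delta_k\},\qquad p_k=\delta_k^q/2 .$$

Then $\sum_kp_k\le1/2$, and

$$\Delta_k\ge\tfrac18\delta_k^\gamma\,\mathbb P(\zeta\ge-\delta_k/2)\ge\delta_k^{\alpha+\gamma}/16 .$$

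Since $\mathrm{Lip}(g_k)=2\delta_k^{\gamma-1}$, property (P2) gives $\mathbb E[\bar L^q]\le1+2\sum_k\delta_k^{q\gamma}<\infty$.

*Instance B, for any $\alpha$.* Let $\zeta$ have density $2\sin^2(\pi z)$ on $[-1,0]$. Its square root is Lipschitz on $\mathbb R$ and compactly supported, so the noise is $2$-regular. Set $g_k(z)=g_0(z)=(1+z)/2$ and $p_k=(2^\gamma-1)\delta_k^\gamma/2$. Then $\sum_kp_k=1/2$, $\Delta_k=\delta_k/16$ and $\bar L\le1$.

**Step 2: eluder dimension of the probes.** Consider the inputs at the origin with $a\in I_k$. On them, every model outside level $k$ equals $f_0$. Up to a common translation, the last two coordinates of a prediction are one of

$$(0,0),\qquad(0,2\delta_k/\sqrt3),\qquad(\delta_k,\delta_k/\sqrt3).$$

These points form an equilateral triangle. So in an independent sequence $a_1,\dots,a_t$, the $j$-th witness agrees exactly at $a_1,\dots,a_{j-1}$ and disagrees at $a_j$. In particular, the $a_j$ are distinct.

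View the witnesses as edges on the vertex set $I_k\cup\{0\}$. They are distinct and form a forest. Indeed, suppose that $j$ were the smallest index on a cycle. All other edges of the cycle agree at $a_j$, which would force the $j$-th edge to agree there too.

Draw the bits independently and uniformly. Fix distinct $a_1,\dots,a_t$ and an ordered forest with $t$ edges. The last $t-j$ edges all agree at $a_j$ with probability at most $2^{-(t-j)}$. To see this, note that the probability is zero if one of them touches the vertex $a_j$. Otherwise they form a forest whose vertices carry independent fair bits, apart from the single fixed vertex $0$.

These events are independent across $j$. Hence an independent sequence of length $t$ exists with probability at most

$$(4^k+1)^{3t}\,2^{-t(t-1)/2},$$

which is less than $1$ for $t=12k+7$. Fix bits for which there is no such sequence. Only levels with $2\delta_k/\sqrt3>\varepsilon$ contribute at precision $\varepsilon$, so all probes together contribute $O(\log^2(1/\varepsilon))$.

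**Step 3: eluder dimension of the amplifier.** In Instance B all models agree in $\mathsf{amp}$. In Instance A, call $k\ge1$ *large* if $\delta_k^\gamma>\varepsilon/4$, and call all other indices, including $0$, *minor*. There are $J=O(\log(1/\varepsilon))$ large indices.

Consider a $u$-independent sequence in $\mathsf{amp}$ with $u\ge\varepsilon$. Two minor amplifiers cannot form a witness. A pair of large ones can be a witness at most once.

If a large $k$ and a minor index form a witness at $z$, then $g_k(z)>u$. So $g_k(z)$ exceeds every minor amplifier by more than $3u/4$. Since $2(3/4)^2>1$, each large $k$ is used in this way at most twice. The contribution is at most $J^2+2J$.

**Step 4: covering number.** A level-$k$ model is within $2\delta_k^\gamma$ of $f_0$. The null model and the levels with $2\delta_k^\gamma>\varepsilon$ therefore form an $\varepsilon$-cover, of size $O((2/\varepsilon)^{2/\gamma})$.

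**Step 5: regret.** Fix $k$ and suppose that $\mathbb E_0N_k\le\delta_k^{-2}/8$. For $i\in I_k$, the chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\tilde{\mathbb P}_i)\le\tfrac23\delta_k^2\,\mathbb E_0N_k\le\tfrac1{12}.$$

Also $\sum_{i\in I_k}\mathbb P_0(U_i^c)\le\mathbb E_0N_k\le|I_k|/8$. By Pinsker's inequality, the average of $\tilde{\mathbb P}_i(U_i)$ is at least $7/8-\sqrt{1/24}>1/2$. Whether or not the supposition holds, (3) now gives

$$\mathrm{BayesRegret}(T)\ge\Delta_k\min\{\delta_k^{-2}/16,\ p_kT/2\}.$$

In Instance A, let $\tau=T^{-1/(2+q)}$ and choose $k$ with $\delta_k\in[\tau/2,\tau]$. The minimum is at least $\tau^{-2}/16$, and $\Delta_k\ge\tau^{\alpha+\gamma}/64$. The regret is at least $2^{-10}T^{\theta-\gamma}$.

In Instance B, choose $k$ with $\delta_k\in[T^{-1/2}/2,T^{-1/2}]$. The regret is at least $c\,T^{1/2-\gamma/2}$.

Use Instance A if $\theta>1/2$, which implies $\alpha<1/2$. Use Instance B otherwise. ∎

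### A.2 Proof of Proposition 1

*Proof.* Write $V_h^*=V_h^{f^*}$, $D_h=V_h^f-V_h^*$ and $R_h=V_h^*-V^{f^*}_{\pi_f,h}\ge0$. Fix $h$ and $s$, and let $x=(s,\pi_{f,h}(s))$. Let $P$ and $Q$ denote expectation over the next state from $x$ in $f^*$ and in $f$, respectively. Put

$$\mathrm{gap}=V_h^*(s)-r(x)-PV^*_{h+1}\ge0 .$$

The Bellman equations give

$$R_h(s)=\mathrm{gap}+PR_{h+1},\qquad D_h(s)=-\mathrm{gap}+(Q-P)V^*_{h+1}+QD_{h+1}.$$

Coupling the noise shows that $(Q-P)V^*_{h+1}\le\min\{1,L^*\|v(x)\|\}$. The function $D_{h+1}$ is bounded by $1$ in absolute value and is $(L(f)+L^*)$-Lipschitz. Apply Lemma 1 with $\eta=1/(4H)$ and set $\lambda=1/(2H)$. Since $(1+4H)^2\le25H^2$,

$$D_h(s)\le-\mathrm{gap}+e(x)+P\big(D_{h+1}+\lambda|D_{h+1}|\big).\tag{4}$$

Let $E_h(s)$ be the expected sum of $e$ from step $h$ under $\pi_f$ in $f^*$. We claim that

$$D_h\le(1+\lambda)^{H+1-h}E_h-(1-\lambda)^{H+1-h}R_h.\tag{5}$$

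This is trivial for $h=H+1$. If $D\le A-A'$ with $A,A'\ge0$, then

$$D+\lambda|D|=\max\{(1+\lambda)D,(1-\lambda)D\}\le(1+\lambda)A-(1-\lambda)A'.$$

Combining this with (4) and with (5) at step $h+1$ gives

$$D_h(s)\le e(x)+(1+\lambda)^{H+1-h}PE_{h+1}-\mathrm{gap}-(1-\lambda)^{H+1-h}PR_{h+1}.$$

This implies (5) at step $h$, because $e(x)\ge0$ and $\mathrm{gap}\ge0$.

Finally, $(1+\lambda)^H\le2$ and $(1-\lambda)^H\ge1/2$. Thus $D_1\le2E_1-R_1/2$, which rearranges to the proposition. ∎

### A.3 Proof of Theorem 2

*Proof.* Let $e_t$ be the function $e$ of Proposition 1 for $f=f_t$. Since $f_t$ and $f^*$ have the same law,

$$\mathrm{BayesRegret}(T)\le4\,\mathbb E\sum_{t,h}e_t(x_{t,h}).$$

Let $\mathcal E$ be the event that $f^*,f_t\in\mathcal F_t$ for all $t\le T$. The set $\mathcal F_t$ is determined by the history, so $\mathbb P(f_t\notin\mathcal F_t)=\mathbb P(f^*\notin\mathcal F_t)$. Lemma 2 then gives $\mathbb P(\mathcal E^c)\le2TK^{-3}$. Since $e_t\le51H^2$, the event $\mathcal E^c$ contributes at most $408$.

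On $\mathcal E$, Lemma 3 bounds the sum of the first terms of the $e_t$ by $L^*W_1$.

For the second terms, put $M_t=L(f_t)+L^*$. We have $q\theta\le1$ and $q\theta+\alpha=2(1-\theta)$. Using $\min\{1,y\}\le y^{q\theta}$, Hölder's inequality and Lemma 3, we obtain on $\mathcal E$

$$\sum_{t,h}\min\{1,M_tw_{t,h}\}\,w_{t,h}^\alpha\le\sum_{t,h}(M_t^q)^\theta(w_{t,h}^2)^{1-\theta}\le\Big(H\sum_tM_t^q\Big)^\theta W_2^{1-\theta}.$$

Minkowski's inequality gives $\mathbb EM_t^q\le2^q\,\mathbb E[(L^*)^q]$. By Jensen's inequality, the right side has expectation at most $2(K\,\mathbb E[(L^*)^q])^\theta W_2^{1-\theta}$. Multiplying by $4\cdot25\kappa H^2$ completes the proof. ∎

### A.4 Proof of Theorem 3

*Proof.* For OFU, $f_t\in\mathcal F_t$ always holds, so $\mathbb P(\mathcal E^c)\le K^{-3}$. Sum Proposition 1 over the episodes and take expectations. The event $\mathcal E^c$ contributes at most $(2T+204H^2K)K^{-3}\le408$.

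On $\mathcal E$, optimism gives $\int(V_1^{f^*}-V_1^{f_t})\,d\rho\le0$. Lemma 3 and Hölder's inequality give $\sum w_{t,h}\le W_1$ and $\sum w_{t,h}^\alpha\le K^{1-\alpha/2}W_2^{\alpha/2}$. Bounding the second minimum in $e_t$ by $1$ proves the upper bound.

For the lower bound, take Instance A and condition on $f^*=f_0$. Choose $k$ with $\delta_k\in[T^{-1/2}/4,T^{-1/2}/2]$. The agent visits $\mathsf{amp}$ only with $z\le0$, where all amplifiers vanish. Hence

$$\|f_i-f_0\|_t^2\le\tfrac43\delta_k^2T\le1=\sigma^2\qquad\text{for all }i\in I_k,\ t\le T.$$

By Lemma 2, with probability at least $1/2$ these models belong to every $\mathcal F_t$. In each episode OFU then selects a model of some level $k'$ with $\Delta_{k'}\ge\Delta_k$. It plays that model's probe and loses $\Delta_{k'}$. The Bayes regret is therefore at least $T\Delta_k/4\ge c\,T^{1-(\alpha+\gamma)/2}$. ∎

### A.5 Proof of Theorem 4

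*Proof of (a).* Let $B=144\sigma^2n$ and $u_0=\sqrt{B/H}\ge\sigma/K$. Define

$$J_t=\#\{h:w_{t,h}>u_0\},\qquad Y_t=\sum_h\min\{w_{t,h},u_0\}.$$

On the event $\mathcal E$ of Appendix A.3, the counting bound (6) gives $\sum_tJ_t\le2Hd$. Integrating it against $2u\,du$ over $[\sigma/K,u_0]$ gives

$$\sum_{t,h}\min\{w_{t,h},u_0\}^2\le\sigma^2+Bd+2Bd\log(u_0K/\sigma).$$

By Cauchy–Schwarz and $\mathbb P(\mathcal E^c)\le2TK^{-3}$,

$$\sum_t\mathbb EJ_t\le2Hd+2,\qquad\sum_t\mathbb EY_t^2=O\big(H\sigma^2dn\log(12Kn)\big).$$

Let $\bar J_t,\bar Y_t$ be the conditional expectations given $f^*$, $f_t$ and the earlier episodes. Let $P_x,Q_x$ be the next-state expectations from $x$ in $f^*$ and $f_t$. Telescoping the Bellman equations shows that $\int(V_1^{f_t}-V^{f^*}_{\pi_t,1})\,d\rho$ is the conditional expectation of

$$\sum_h(Q_{x_{t,h}}-P_{x_{t,h}})V^{f_t}_{h+1}.$$

Each summand is at most $\min\{1,L(f_t)w_{t,h}\}$, and the integral is at most $1$. The integral is therefore at most $\bar J_t+\min\{1,L(f_t)\bar Y_t\}$. Its expectation is the Bayes regret of episode $t$.

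Finally, use $\min\{1,y\}\le y^{2q/(2+q)}$, followed by the inequalities of Hölder and Jensen:

$$\sum_t\mathbb E\min\{1,L(f_t)\bar Y_t\}\le(T\ell^q)^{2/(2+q)}\Big(\sum_t\mathbb EY_t^2\Big)^{q/(2+q)}.$$

This proves (a). ∎

*Proof of (b).* Use Section 4 with one level, $\zeta=0$ and $G=H-2$. Set

$$d'=\Big\lfloor\frac{d-1}2\Big\rfloor,\quad M=\lceil64Te^{n/2}\rceil,\quad\Lambda=\ell\chi^{-1/(2+q)},\quad\delta_1=\delta=\frac1{G\Lambda},\quad p_1=\frac{\chi^{q/(2+q)}}2 .$$

Let $I_1=[d']\times[M]$, and call the first coordinate of a probe its *group*. With $\mathbf e_v$ the standard basis of $\mathbb R^M$, define

$$\mu_{(j,v)}((j',v'))=\delta\,\mathbf e_v\mathbf 1[j=j'],\qquad g_0=0,\qquad g_1(z)=\min\{1,\Lambda z_+\}.$$

Then $\Delta_1=1/8$. By (P2), $\mathbb E[\bar L^q]\le1+p_1\Lambda^q=1+\ell^q/2\le\ell^q$.

**Complexity.** We have $|\mathcal F|\le65dTe^{n/2}$, so $\log(2K^3|\mathcal F|)\le n$.

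Consider the probing inputs of one group. Two models either coincide on all of them, or their squared distance on each lies in $[a,2a]$ for a fixed $a\in\{\delta^2,2\delta^2\}$. An independent sequence thus contains at most two inputs from each group. It contains at most one input in $\mathsf{amp}$, where there are only two distinct functions. Hence $\dim_E\le2d'+1\le d$ at every precision.

**Regret.** Let $m_0=n\sigma^2/(2G\delta^2)$. Since $d'\ge d/4$ and $G\ge H/3$,

$$d'm_0\ge dnH\sigma^2\Lambda^2/24=T\chi^{q/(2+q)}/24 .$$

If $\mathbb E_0N_1\ge d'm_0/4$, the first term of (3) proves the claim. Suppose otherwise, and let $N^{(j)}$ count the episodes in group $j$. By Markov's inequality, the average over $j$ of $\mathbb P_0(N^{(j)}\le m_0)$ is at least $3/4$.

Fix $j$. Generate the group-$j$ signal observations in advance, as a list that is read in order. The event $\{N^{(j)}\le m_0\}$ depends only on the first $G\lfloor m_0\rfloor$ entries and on randomness outside the list. On this event, so does the whole history.

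Let $Z_v$ be the likelihood ratio of these entries under $\tilde{\mathbb P}_{(j,v)}$ relative to $\mathbb P_0$. It depends only on their $v$-th coordinates. Under $\mathbb P_0$, the $Z_v$ are therefore independent, with mean $1$ and

$$\mathbb E_0Z_v^2=\exp\big(G\lfloor m_0\rfloor\delta^2/\sigma^2\big)\le e^{n/2}.$$

At most $T$ probes are played, so the sum of $Z_v$ over played probes is at most $(T\sum_vZ_v^2)^{1/2}$. Hence

$$\begin{aligned}\frac1M\sum_v\tilde{\mathbb P}_{(j,v)}(U_{(j,v)})&\ge\mathbb E_0\Big[\mathbf 1[N^{(j)}\le m_0]\,\frac1M\sum_{v:\,(j,v)\text{ unplayed}}Z_v\Big]\\&\ge\mathbb P_0(N^{(j)}\le m_0)-\sqrt{\frac{e^{n/2}}M}-\sqrt{\frac{Te^{n/2}}M}\\&\ge\mathbb P_0(N^{(j)}\le m_0)-\frac14 .\end{aligned}$$

The average over $j$ is at least $1/2$. The second term of (3) then gives regret at least $T\chi^{q/(2+q)}/32$. ∎

## B Useful Lemmas

**Lemma 1.** *Let $P$ and $Q$ be the laws of $s_0+\xi$ and $s_0+v+\xi$, both concentrated on $\mathcal S$. If $D:\mathcal S\to[-1,1]$ is $M$-Lipschitz, then for every $\eta>0$,*

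$$QD-PD\le2\eta\,P|D|+(1+1/\eta)^2\min\{1,M\|v\|\}\,\mathrm{Hel}^2(v).$$

*Proof.* Let $b=M\|v\|$ and $\tau=(1+1/\eta)b$. Write $D=D'+D''$, where $D'$ is $D$ clipped to $[-\tau,\tau]$.

The function $D''$ is $M$-Lipschitz. If $|D(s)|\le b/\eta$, then $D''(s)=D''(s+v)=0$. Otherwise $|D''(s+v)-D''(s)|\le b\le\eta|D(s)|$. Thus $QD''-PD''\le\eta P|D|$.

Let $A=\min\{1,\tau\}$, so that $|D'|\le A$ and $(D')^2\le A|D|$. Let $p,p'$ be densities of $P,Q$ with respect to a common measure. Use the identity

$$p'-p=(\sqrt{p'}-\sqrt p)^2+2\sqrt p\,(\sqrt{p'}-\sqrt p).$$

Cauchy–Schwarz and the AM–GM inequality give

$$QD'-PD'\le A\,\mathrm{Hel}^2(v)+2\sqrt{A\,P|D|\,\mathrm{Hel}^2(v)}\le\eta P|D|+(1+1/\eta)A\,\mathrm{Hel}^2(v).$$

Add the two bounds and use $A\le(1+1/\eta)\min\{1,b\}$. ∎

**Lemma 2.** *Fix $f^*\in\mathcal F$ and any algorithm. With probability at least $1-K^{-3}$, for all $t\le T$, the set $\mathcal F_t$ contains every $f\in\mathcal F$ with $\|f-f^*\|_t\le\sigma$.*

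*Proof.* For $g$ in the cover, let $S_t(g)$ be the sum of $\langle\xi,(g-f^*)(x)\rangle$ over the transitions before episode $t$. The squared loss of $g$ minus that of $f^*$ is $\|g-f^*\|_t^2-2S_t(g)$. For either sign,

$$\exp\Big(\pm\frac{S_t(g)}{2\sigma^2}-\frac{\|g-f^*\|_t^2}{8\sigma^2}\Big)$$

is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-K^{-3}$,

$$2|S_t(g)|\le\tfrac12\|g-f^*\|_t^2+4\sigma^2n\qquad\text{for all }g,t.$$

Compare $\hat f_t$ with a cover element within $\sigma/K$ of $f^*$. Since $n\ge\log2$, this gives

$$\|\hat f_t-f^*\|_t^2\le3\sigma^2+16\sigma^2n\le21\sigma^2n .$$

The claim follows from $\sqrt{21n}+1\le6\sqrt n$. ∎

**Lemma 3.** *Suppose that $f^*,f_t\in\mathcal F_t$ for all $t\le T$, and let $B=144\sigma^2n$. For every $u\ge\sigma/K$,*

$$\#\{(t,h):w_{t,h}>u\}\le d\,(H+B/u^2).\tag{6}$$

*Moreover, $\sum_{t,h}w_{t,h}\le W_1$ and $\sum_{t,h}w_{t,h}^2\le W_2$.*

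*Proof.* We have $\|f_t-f^*\|_t^2\le B$. Process the inputs with $w_{t,h}>u$ in time order. Put each one in the first bucket on whose current contents the squared differences between $f_t$ and $f^*$ sum to at most $u^2$.

At most $H-1$ buckets contain an input from the current episode. At most $B/u^2$ of the other buckets can reject the input. So at most $H+B/u^2$ buckets are ever used. Each is a $u$-independent sequence and has at most $d$ elements. This proves (6).

Since $w_{t,h}\le2C$, integration over $u\in[\sigma/K,2C]$ gives

$$\sum_{t,h}w_{t,h}\le\sigma+2CHd+\int_0^\infty\min\{K,Bd/u^2\}\,du=W_1 .$$

Integration against $2u\,du$ over the same range gives

$$\sum_{t,h}w_{t,h}^2\le\sigma^2+4C^2Hd+2Bd\log(1+2CK/\sigma)=W_2 .\qquad∎$$
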